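# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Geer (1997) showed that a linear functional of the maximum likelihood estimator of a mixing distribution is asymptotically linear in the efficient influence curve. Her assumptions are consistency, a rate for the log-likelihood ratio, and regularity of the influence curves and their directions near the true distribution. We prove this theorem by a single first-order expansion of the likelihood, with the sample held fixed. The proof gives an explicit bound on the remainder and does without three of the original hypotheses.

## 1. Introduction

Let $\Lambda$ be the set of probability measures on a measurable space $(\mathcal Y,\mathcal B)$, and let $k:\mathcal X\times\mathcal Y\to[0,\infty)$ be a measurable kernel such that each $k(\cdot,y)$ is a probability density with respect to a $\sigma$-finite measure $\mu$ on $(\mathcal X,\mathcal A)$. Every $F\in\Lambda$ gives a mixture density
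$$p_F=\int k(\cdot,y)\,dF(y).$$
We observe an i.i.d. sample $X_1,\dots,X_n$ from the law $P$ with density $p_{F_0}$, where $F_0\in\Lambda$ is unknown, and we write $P_n$ for the empirical distribution. Throughout, $\int\log p_F\,dP_n$ is assumed to attain a finite maximum over $\Lambda$, and $\hat F_n$ is any maximizer. For a given function $a$ on $\mathcal Y$, put
$$\theta(F)=\int a\,dF,\qquad \theta_0=\theta(F_0),\qquad \hat\theta_n=\theta(\hat F_n).$$

The limit law of $\hat\theta_n$ is described by the operators
$$A_Fh(x)=\frac{\int k(x,y)h(y)\,dF(y)}{p_F(x)},\qquad A^*b(y)=\int k(x,y)b(x)\,d\mu(x).$$
We call $h_F\in L_\infty(F)$ a *direction* and $b_F$ an *efficient influence curve* at $F$ if
$$\int h_F\,dF=0,\qquad b_F=A_Fh_F\ \text{ on }\{p_F>0\},\qquad A^*b_F=a-\theta(F)\quad F\text{-a.s.}\tag{1.1}$$
The number $\int b_{F_0}^2\,dP$ is then the efficient asymptotic variance for estimating $\theta_0$; see van der Vaart (1991).

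Suppose for a moment that (1.1) can be solved at $\hat F_n$ and that $F_0\ll\hat F_n$. The likelihood equation gives $\int b_{\hat F_n}dP_n=0$, and Fubini's theorem gives $\int b_{\hat F_n}dP=\theta_0-\hat\theta_n$. Subtraction yields the identity of van der Laan (1993, 1995),
$$\hat\theta_n-\theta_0=\int b_{\hat F_n}\,d(P_n-P),\tag{1.2}$$
and asymptotic normality becomes a question about the empirical process. But $\hat F_n$ is typically discrete, so domination usually fails.

Van de Geer (1997, Theorem 2.1) restores domination by passing to $\alpha\hat F_n+(1-\alpha)F_0$ with $\alpha<1$. This measure need not solve the likelihood equation. To deal with that, she constructs an auxiliary modulus function, uses it to choose a random $\alpha$ in terms of $|\hat\theta_n-\theta_0|$, and expands the likelihood to second order along a step of random length. The resulting quadratic inequality is applied twice, first for the rate $n^{-1/2}$ and then for the linear approximation.

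The theorem reappears in van de Geer (2000, Theorem 11.8), in a form that Scricciolo (2019) describes as slightly more general; see also van de Geer (2003). We did not have the texts of 2000 and 2003 at hand, and our comparison is with the statement and proof of 1997. We know of no shorter argument in the literature.

Our observation is that $\alpha$ does not have to be chosen. One can fix the sample and let $\alpha\uparrow1$. Moving towards $F_0$ lowers the log-likelihood by an amount of order $1-\alpha$. It also makes room for a step of order $1-\alpha$, of either sign, in the efficient direction. Because $\hat F_n$ is a maximizer, the step cannot gain more than the move has lost. Comparing the two first-order terms bounds the error in the likelihood equation, and the argument for (1.2) then goes through.

The convex combinations and their perturbations are van de Geer's. As we recall it, van der Laan (1993) also approximates a non-dominating measure by convex combinations with the truth, in order to extend his identity by continuity. First-order optimality conditions for mixture likelihoods are classical (Lindsay, 1983). Nickl (2007) and Söhl (2015) control a non-vanishing score through the derivative of the likelihood towards the true density, for smooth and for monotone densities respectively. What we add is the limit at a fixed sample, which turns this idea into a direct proof under van de Geer's hypotheses.

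Section 2 contains the conditions, the theorem and the entire proof. Section 3 compares the conditions with the original ones, and Section 4 gives two examples. Neither of these last two sections is needed for the proof.

## 2. Asymptotic normality

For $F\in\Lambda$ and $0\le\alpha<1$, write
$$F_\alpha=\alpha F+(1-\alpha)F_0,\qquad d^2(F,F_0)=\frac12\int\big(\sqrt{p_F}-\sqrt{p_{F_0}}\big)^2d\mu .$$
Stochastic order symbols refer to outer probability if measurability fails. In the conditions below, $\epsilon$, $M$ and $B$ are some finite positive constants.

**Condition 1** (consistency and rate). *We have $d(\hat F_n,F_0)=o_{\mathbf P}(1)$ and*
$$L_n:=\int\log\Big(\frac{2p_{\hat F_n}}{p_{\hat F_n}+p_{F_0}}\Big)dP_n=o_{\mathbf P}(n^{-1/2}).$$

**Condition 2** (existence of influence curves). *Whenever $d(F,F_0)\le\epsilon$ and $0\le\alpha<1$, the equations (1.1) have a solution $h_{F_\alpha},b_{F_\alpha}$ at $F_\alpha$.*

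**Condition 3** (size of the directions). *For the same $F$ and $\alpha$,*
$$(1-\alpha)|h_{F_\alpha}|\le M\qquad F_\alpha\text{-a.s.}$$

**Condition 4** (size and equicontinuity of the influence curves). *For the same $F$ and $\alpha$,*
$$|b_{F_\alpha}|\le B\quad\text{on }\{p_{F_\alpha}>0\}.\tag{2.1}$$
*In addition, $R_n(\eta_n)=o_{\mathbf P}(n^{-1/2})$ for every sequence $0<\eta_n\to0$, where*
$$R_n(\eta):=\sup_{d(F,F_0)\le\eta}\ \sup_{0\le\alpha<1}\Big|\int(b_{F_\alpha}-b_{F_0})\,d(P_n-P)\Big|.\tag{2.2}$$

**Theorem 2.1.** *Let Conditions 1–4 hold. For every $n$ and $0<\eta\le\epsilon$, almost surely on the event $\{d(\hat F_n,F_0)\le\eta\}$,*
$$\Big|\hat\theta_n-\theta_0-\int b_{F_0}\,d(P_n-P)\Big|\le 2ML_n+R_n(\eta).\tag{2.3}$$
*Consequently,*
$$\hat\theta_n-\theta_0=\int b_{F_0}\,d(P_n-P)+o_{\mathbf P}(n^{-1/2}),\tag{2.4}$$
*and $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to $N(0,\int b_{F_0}^2\,dP)$.*

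*Proof.* Almost surely, $p_{F_0}$ and $p_{\hat F_n}$ are positive and finite at all observations. Fix $n$ and such a sample, with $d(\hat F_n,F_0)\le\eta$, and put $r=p_{F_0}/p_{\hat F_n}$. For $0<s\le1$, let $h_s$ and $b_s$ be the direction and the influence curve at
$$\tilde F_s=(1-s)\hat F_n+sF_0 .$$

By Conditions 2 and 3, the two measures $dG_\pm=(1\pm sh_s/M)\,d\tilde F_s$ belong to $\Lambda$. Since $b_s=A_{\tilde F_s}h_s$, at each observation we have
$$\frac{p_{G_\pm}}{p_{\hat F_n}}=\big(1+s(r-1)\big)\Big(1\pm\frac{sb_s}{M}\Big).\tag{2.5}$$
The $n$ numbers $r(X_i)$ do not depend on $s$, and $|b_s(X_i)|\le B$. As $\hat F_n$ maximizes the likelihood, it follows that for $s\downarrow0$,
$$0\ge\int\log\frac{p_{G_\pm}}{p_{\hat F_n}}\,dP_n=s\int\Big(r-1\pm\frac{b_s}{M}\Big)dP_n+O(s^2).$$
The constant in $O(\cdot)$ depends on the sample, which is fixed. Divide by $s$ and use both signs to get
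$$\Big|\int b_s\,dP_n\Big|\le M\int(1-r)\,dP_n+O(s)\le 2ML_n+O(s),\tag{2.6}$$
where the last step is the inequality $\log x\le x-1$ at $x=(1+r)/2$.

Since $F_0\ll\tilde F_s$, the equation $A^*b_s=a-\theta(\tilde F_s)$ holds $F_0$-a.s., and $|b_s|\le B$ holds $P$-a.s. By Fubini's theorem,
$$\int b_s\,dP=\int A^*b_s\,dF_0=\theta_0-\theta(\tilde F_s)=-(1-s)(\hat\theta_n-\theta_0).\tag{2.7}$$
Therefore
$$(1-s)(\hat\theta_n-\theta_0)-\int b_{F_0}\,d(P_n-P)=\int(b_s-b_{F_0})\,d(P_n-P)-\int b_s\,dP_n .$$
By (2.2) and (2.6), the right-hand side is at most $R_n(\eta)+2ML_n+O(s)$ in absolute value. Letting $s\downarrow0$ proves (2.3).

Finally, take $\eta=\eta_n\to0$ so slowly that $d(\hat F_n,F_0)\le\eta_n$ with probability tending to one. Conditions 1 and 4 turn (2.3) into (2.4). The function $b_{F_0}$ is $P$-a.s. bounded, and it has mean zero by (2.7) with $s=1$. The central limit theorem gives the last assertion. ∎

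## 3. Comments on Conditions 1–4

### 3.1. On Condition 1

Van de Geer (1997) assumes $L_n=O_{\mathbf P}(\delta_n^2)$ for some $\delta_n^2=o(n^{-1/2})$, which implies the rate in our Condition 1. She also assumes that $\hat\theta_n$ is consistent, in order that her random $\alpha$ tend to one. Here consistency of $\hat\theta_n$ is a conclusion.

### 3.2. On Conditions 2 and 3

These are her Conditions 2 and 3, except that we bound the direction almost surely where she bounds it on the support of $F_\alpha$. Only values of $\alpha$ near one play a role. In fact one value for each $n$ is enough, because the term $O(s)$ in (2.6) can be made explicit.

**Lemma 3.1.** *In the setting of the proof of Theorem 2.1, for each $0<s\le1$,*
$$\Big|\int b_s\,dP_n\Big|\le 2ML_n+2Bs .$$
*This uses Conditions 2 and 3 and the bound (2.1) only at $\alpha=1-s$.*

*Proof.* Let $G$ be one of $F_0,G_+,G_-$. The log-likelihood of $(1-t)\hat F_n+tG$ has a non-positive right derivative at $t=0$, that is,
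$$\int \frac{p_G}{p_{\hat F_n}}\,dP_n\le1 .$$
For $G=F_0$ this gives $\int|r-1|\,dP_n\le2$. For $G=G_\pm$ it gives, by (2.5),
$$\Big|\int b_s\,dP_n+s\int b_s(r-1)\,dP_n\Big|\le M\int(1-r)\,dP_n\le2ML_n .$$
The second term on the left is at most $2Bs$ in absolute value. ∎

Combining the lemma with (2.7), we see that (2.4) still holds if, at sample size $n$, Conditions 2–4 are imposed only at $\alpha=0$ and at one non-random $\alpha_n<1$ with $1-\alpha_n=o(n^{-1/2})$. The constants $\epsilon$, $M$ and $B$ are kept independent of $n$.

### 3.3. On Condition 4

The original Condition 4 has two further parts:
$$\int b_{F_0}^2\,dP>0,\qquad \sup_{d(F,F_0)\le\eta_n}\ \sup_{0\le\alpha<1}\int b_{F_\alpha}^2\,dP_n=\int b_{F_0}^2\,dP+o_{\mathbf P}(1).\tag{3.1}$$
They control the quadratic term of the likelihood expansion, which plays no role in our proof.

The supremum in (2.2) is printed without the absolute value in display (2.11) of van de Geer (1997), but it is used as a two-sided bound in her display (2.22). Example 4.2 shows that this reading is necessary, since the theorem is false under the one-sided one. Thus Theorem 2.1 contains her theorem in full.

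## 4. Examples

### Example 4.1: a coin observed with error

This example shows that the likelihood equation need not be recovered as $s\downarrow0$, and that the first inequality in (2.6) is sharp.

Take $\mathcal X=\mathcal Y=\{0,1\}$ with counting measure, and let $k(x,y)$ equal $3/4$ for $x=y$ and $1/4$ otherwise. Let $a(y)=y$ and $\theta_0=1/2$. For $\theta=\theta(F)\in(0,1)$ and $q=p_F(1)=1/4+\theta/2$, the solution of (1.1) is
$$b_F(x)=2(x-q),\qquad h_F(y)=4q(1-q)\,\frac{y-\theta}{\theta(1-\theta)} .$$
If the sample mean $\bar X$ exceeds $3/4$, then $\hat F_n$ is the point mass at $1$ and $\int(1-r)\,dP_n=\frac43\bar X-1>0$. As $s\downarrow0$,
$$s\max_y|h_s(y)|\to\frac32,\qquad \int b_s\,dP_n\to2\bar X-\frac32=\frac32\int(1-r)\,dP_n .$$
So equality holds in the limit when $M$ is replaced by the limiting value of $s\max|h_s|$.

### Example 4.2: one-sided equicontinuity is not enough

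Let $\mu$ be Lebesgue measure on $[0,3)$ and put $I_j=[j,j+1)$. Let $\mathcal Y$ be the disjoint union of $\{1,2\}$ and the space $\mathcal S$ of finite sequences in $[1,3)$, with its Borel sets. For $j=1,2$ and $S\in\mathcal S$, define
$$k(x,j)=1_{I_j}(x),\qquad k(x,S)=1_{I_0}(x)+\tfrac12\,1\{x\text{ occurs in }S\},$$
and $a(j)=j$, $a(S)=0$. Let $F_0$ be uniform on $\{1,2\}$.

The function $w_F(x)=F\{S:x\text{ occurs in }S\}$ is at most $F(\mathcal S)$, and it vanishes $\mu$-a.e. by Fubini's theorem. Hence (1.1) is solved by
$$h_F=a-\theta(F),\qquad b_F(x)=\lfloor x\rfloor-\theta(F)-e_F(x),$$
where $e_F=0$ on $I_0$ and $e_F=jw_F/(2F\{j\}+w_F)$ on $I_j$ for $j=1,2$, with $0/0=0$. Conditions 2 and 3 and the bound (2.1) hold with $M=B=2$.

As $d(F,F_0)\to0$, we have $F(\mathcal S)\to0$ and $F\{j\}\to1/2$, so $b_{F_\alpha}\to b_{F_0}$ uniformly in $x$ and $\alpha$. Since $\int b_{F_0}^2\,dP=1/4$, both parts of (3.1) hold. Moreover,
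$$\int(b_{F_\alpha}-b_{F_0})\,d(P_n-P)=-\int e_{F_\alpha}\,dP_n\le0,$$
with equality at $\alpha=0$. Without the absolute value, the supremum in (2.2) is therefore zero.

Now put $\pi_j=P_n(I_j)$ and $\gamma=\min(n^{-1/4},\pi_1,\pi_2)$. Let $\hat F_n$ give mass $\pi_j-\gamma$ to $j=1,2$ and mass $2\gamma$ to the sequence $(X_1,\dots,X_n)$. Then $p_{\hat F_n}=\pi_j$ at the observations in $I_j$. For any $F\in\Lambda$ we have $p_F\le F\{j\}+F(\mathcal S)/2$ on $I_j$, $j=1,2$, and these two bounds sum to one. So $\hat F_n$ maximizes the likelihood.

Both $\hat F_n$ and $\hat\theta_n$ are consistent, and
$$L_n=\sum_{j=1}^2\pi_j\log\frac{2\pi_j}{\pi_j+1/2}=O_{\mathbf P}(n^{-1}).$$
However,
$$\hat\theta_n-\theta_0=\int b_{F_0}\,d(P_n-P)-3\gamma ,$$
and $\gamma=n^{-1/4}$ with probability tending to one. Thus (2.4) fails.
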